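# THE PRICE OF CONNECTED ADMISSIBILITY IN HIERARCHICAL CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Summary.**

A hierarchy in the plane is connected admissible if disjoint clusters have disjoint minimum spanning trees. We ask how much this requirement must enlarge the clusters. For every planar set of spread $\Phi$ we construct a connected admissible binary hierarchy whose $k$-cluster level has diameter $O(1+\log\Phi)$ times the optimum, for all $k$ at once. The two known ways to ensure admissibility are exponentially worse on some $n$-point sets of polynomial spread. Deleting edges of the minimum spanning tree loses a factor $\Theta(n^{1/3})$, and keeping convex hulls disjoint loses a factor $\Omega(n^{1/3}/\log^{2/3}n)$.

## I. Introduction and background

Let $X$ be a set of $n\ge2$ distinct points in the Euclidean plane. A *binary hierarchy* $H$ on $X$ is a family of $2n-1$ nonempty subsets, called *clusters*, which contains $X$ and all singletons and in which any two members are nested or disjoint. Clusters should be small, and they should be separated from one another.

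Fisher and van Ness [9] expressed separation by admissibility conditions. We use the version of Křivánek [12]. Let $\mathrm{mst}(h)$ be a minimum spanning tree of $h$, drawn with straight edges. The hierarchy $H$ is *connected admissible* if

$$(\forall h,h'\in H,\ h\cap h'=\emptyset)\quad \mathrm{mst}(h)\cap\mathrm{mst}(h')=\emptyset .$$

There are two standard ways to achieve this.

- In a *convex admissible* hierarchy, disjoint clusters have disjoint convex hulls. Křivánek regards this as too restrictive.
- In a *tree hierarchy*, every cluster spans a subtree of a fixed $\mathrm{mst}(X)$. Single linkage and the midrange, median, mean and $k$-single linkages of [12] all output tree hierarchies.

The aim stated in [12] is to keep admissibility while moving from single linkage towards complete linkage. We ask how far this is possible: *how small can the clusters of a connected admissible hierarchy be?*

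We measure this in the usual way [2,6]. Splitting the clusters of $H$ one at a time gives partitions $H_1=\{X\},H_2,\dots,H_n$, called *levels*. The diameter of a partition is the largest diameter of its parts, and $\mathrm{opt}_k$ is the least diameter of a partition of $X$ into $k$ parts. The *ratio* of $H$ is

$$\max_{k<n}\ \mathrm{diam}(H_k)/\mathrm{opt}_k ,$$

taken for the best order of splitting.

Let $\Lambda$ be the least integer such that, for each point of $X$, its distances to the other points can be covered by $\Lambda$ intervals of the form $[a,2a]$. The *spread* $\Phi$ is the largest distance in $X$ divided by the smallest one. Clearly $\Lambda\le1+\log_2\Phi$. Our results are as follows.

| Class of binary hierarchies | Best ratio in the worst case |
|---|---|
| connected admissible | $O(\Lambda)$ (Theorem 1) |
| tree | $\Theta(n^{1/3})$ (Theorem 2) |
| convex admissible | $\Omega(n^{1/3}/\log^{2/3}n)$ (Theorem 3) |

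Both lower bounds hold on sets of polynomial spread, for which the first line gives $O(\log n)$. This confirms the view of [12] that convexity demands too much. It also shows that no reweighting of $\mathrm{mst}(X)$ can exploit the freedom gained by dropping convexity.

Let us compare this with earlier work. Without any separation requirement, ratio 8 is attainable in polynomial time in every metric space [5,6], and the best possible ratio over all metric spaces is $3+2\sqrt2$ [2]. Complete linkage has constant ratio in the plane [10], but it is not connected admissible [9]. Single linkage is admissible, but its worst-case loss at level $k$ is $\Theta(k)$ [1,6]. For one fixed $k$, some optimal planar partition has disjoint convex hulls [4], so the difficulty comes from nesting the levels. The closest lower bound known to us is that of Laber and Murtinho [13]. They show that decision trees with axis-parallel cuts lose $\Theta(\sqrt k)$ in the plane, whereas Theorem 3 allows arbitrary lines. We know of no earlier subpolynomial bound for connected admissible hierarchies.

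Our construction starts from the fair split tree of Callahan and Kosaraju [3], which repeatedly halves the bounding box. A straight cut may chop a tiny isolated group of points, and one such mistake can ruin a whole level. A cut which bends around the group may be crossed by a spanning tree. We therefore let the cut bounce off such groups like a billiard ball, so that each group lies on the outer side of its bend. A tree edge crossing the cut could then be replaced by a shorter edge to the group.

## II. Zigzag cuts

The coordinates of a point $u$ are $x(u),y(u)$, and $|uw|$ denotes distance. For $\emptyset\ne S\subseteq h\subseteq X$ let $\mathrm{gap}_h(S)$ be the distance between $S$ and $h-S$, which is infinite if $S=h$. The *size* $s(h)$ is the longer side of the axis-parallel bounding box of $h$. Thus $s(h)\le\mathrm{diam}(h)\le\sqrt2\,s(h)$.

In this section we fix $h\subseteq X$ with at least two points and put $s=s(h)$. We assume that the box has height $s$, and we construct a *horizontal* cut. Otherwise the coordinates are exchanged and the cut is *vertical*. Let $\mu$ be the ordinate of the centre of the box.

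The *right cone* of a point $w$ consists of the points $u$ with $|y(u)-y(w)|\le(x(u)-x(w))/2$. The *left cone* is its mirror image. A nonempty proper subset $B$ of $h$ is *inner* if some point of $B$ has points of $h-B$ in both of its cones. Otherwise it is *marginal*. Put

$$\rho(B)=\begin{cases}\mathrm{gap}_h(B)/(800\Lambda),&\text{if $B$ is inner,}\\ \mathrm{gap}_h(B)/800,&\text{if $B$ is marginal.}\end{cases}$$

We call $B$ *guarded* if $\mathrm{diam}(B)<\rho(B)$. Singletons are guarded. Two guarded sets $A,B$ are nested or disjoint, since otherwise

$$\mathrm{gap}_h(A)\le\mathrm{diam}(B)<\mathrm{gap}_h(B)\le\mathrm{diam}(A)<\mathrm{gap}_h(A).$$

Hence the maximal guarded sets partition $h$. We call them *blocks*.

In each block $B$ choose a point $c_B$ and put $B^{\pm}=c_B\pm(0,2\rho(B))$. The open segment $B^-B^+$ is the *gate* of $B$.

A segment or line is *flat* if its slope lies in $[-1/10,1/10]$. Suppose that two points satisfy

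$$|y(u)-y(w)|\le|x(u)-x(w)|/10+|uw|/200 .$$

The triangle inequality then gives

$$|uw|\le\tfrac54|x(u)-x(w)|,\ \text{ and each of $u,w$ lies in a cone of the other.}\tag{1}$$

We have $2\rho(B)\le|c_Bu|/400$ for all $u\in h-B$. So (1) holds in the following two situations:

- for $c_A$ and $c_B$, if a flat line meets the closed gates of distinct blocks $A$ and $B$;
- for $c_B$ and $u\in h-B$, if the segment $uB^+$ or $uB^-$ is flat.

In particular, the closed gates are pairwise disjoint.

Let $p_0$ be the point with ordinate $\mu$ which lies at distance $s$ to the left of the box.

LEMMA 1. *Let $p$ be $p_0$ or an endpoint of a gate. Either the ray going right from $p$ with slope $1/10$ meets no gate, or there is a block $B$ such that the segment $pB^-$ goes right, has slope in $[1/20,1/10]$ and meets no gate. The same holds with negative slopes and with $B^+$ in place of $B^-$.*

Proof. Suppose that the ray meets the gate of a block $B_1$. As long as the segment $pB_i^-$ meets some gate, let $B_{i+1}$ be a block whose gate it meets. Write $c_i=c_{B_i}$ and $D_i=x(c_i)-x(p)$. Then $D_1>D_2>\dots>0$, so the process stops.

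When we turn to $B_i^-$, the slope decreases by an amount

$$0<\delta_i<4\rho(B_i)/D_i .$$

It suffices to prove $\delta_1+\dots+\delta_j<1/20$ for every $j$. We use induction on $j$. Thus we may assume that the ray and the segments $pB_i^-$ with $i<j$ are flat.

If $p$ is an endpoint of the gate of a block $A$, then (1) gives $D_i\le|c_Ac_i|\le\frac54D_i$ for $i\le j$. If $p=p_0$, then $s\le D_i\le2s$. In both cases $\mathrm{gap}_h(B_i)\le2D_i$, and the numbers $D_i$ are covered by $\Lambda$ intervals of the form $[a,5a/2]$. The first of these facts shows that $\delta_1$ and $\delta_j$ are at most $8/800$.

Now let $1<i<j$. By (1), the point $c_{i-1}$ lies in the right cone of $c_i$, and $c_{i+1}$ lies in its left cone. Hence $B_i$ is inner. Moreover,

$$\mathrm{gap}_h(B_i)\le|c_ic_{i+1}|\le\tfrac54(D_i-D_{i+1}),$$

and therefore

$$\delta_i\le\frac{5}{800\Lambda}\cdot\frac{D_i-D_{i+1}}{D_i}.$$

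Over the indices $i$ with $D_i\in[a,5a/2]$, the differences $D_i-D_{i+1}$ add up to at most $5a/2$. So the last fractions add up to at most $5/2$ for each of the $\Lambda$ intervals. Altogether

$$\delta_1+\dots+\delta_j\le\frac{16}{800}+\frac{12.5}{800}<\frac1{20}.$$

The case of negative slopes is symmetric. □

The *zigzag cut* of $h$ is drawn as follows.

1. Put $p:=p_0$.
2. Draw the rising ray or segment $pB^-$ of Lemma 1. If it is a ray, stop. Otherwise put $p:=B^-$.
   { the cut passes below $B$ and will turn downwards }
3. Draw the falling ray or segment $pB^+$ of Lemma 1. If it is a ray, stop. Otherwise put $p:=B^+$ and go to Step 2.
   { the cut passes above $B$ and will turn upwards }

The abscissa of $p$ increases, so the procedure terminates. Extending the first piece to the left, we obtain the graph of a piecewise linear $\frac1{10}$-Lipschitz function $f$ which avoids all gates. It has three properties.

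(Z1) $|f(x)-\mu|\le s/5$ for all abscissae $x$ of the box.

(Z2) Every block, and hence every guarded set, lies strictly on one side of $f$.

(Z3) Every vertex at which the slope increases is a point $B^+$. Every vertex at which it decreases is a point $B^-$.

For (Z2), note that $f$ passes at vertical distance at least $2\rho(B)$ from $c_B$, while $B$ lies within distance $\rho(B)$ of $c_B$.

By (Z1), the highest and the lowest point of $h$ lie on opposite sides of $f$. So the cut divides $h$ into two nonempty sets, its *sons*.

## III. Admissibility and closeness of the zigzag hierarchy

Let $H$ be the binary hierarchy obtained by cutting $X$ recursively. We shall use only (Z1)–(Z3) and the Lipschitz bound, so the arguments below are symmetric under reflections and under exchange of the coordinates.

The first lemma shows that a cut is respected by all later spanning trees, even though later cuts separate many clusters from the blocks at its bends.

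LEMMA 2. *Let $f$ be the cut of a cluster $h_0$, and let $h$ be a cluster properly contained in $h_0$. Then every minimum spanning tree of $h$ lies strictly on one side of $f$.*

Proof. Assume that $f$ is horizontal and that $h$ lies below it. Suppose that $a,b\in h$ and that the segment $ab$ does not lie strictly below $f$. We shall find $c\in h$ with $|ac|,|bc|<|ab|$. Then $ab$ belongs to no minimum spanning tree of $h$.

The segment is not vertical. Let $x(a)<x(b)$, and let $\ell$ be the affine function whose graph contains $ab$. The function $f-\ell$ is positive at both ends of $[x(a),x(b)]$, and its minimum on this interval is at most $0$.

At the leftmost minimum the slope of $f$ increases, and the slope of $\ell$ lies between the two slopes of $f$. Thus $ab$ is flat. By (Z3), the corresponding vertex of $f$ is $v=B^+$ for a block $B$ of $h_0$. The segment $ab$ passes through or above $v$, while $a$ and $b$ lie below $f$. Therefore

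$$|y(u)-y(v)|\le|x(u)-x(v)|/10\qquad\text{for }u\in\{a,b\}.\tag{2}$$

No point $u\in B$ satisfies (2). Indeed, such a point lies more than $\rho(B)$ below $v$, at horizontal distance less than $\rho(B)$. Hence $a,b\notin B$.

Put $c=c_B$. By (1) and (2), the point $a$ lies in the left cone of $c$, and $b$ lies in its right cone. So the angle $acb$ is obtuse, and $|ac|,|bc|<|ab|$.

It remains to prove that $c\in h$. The point $c$ belongs to the lower son of $h_0$. Let $h'$ be a cluster below $f$ which contains $c$ and properly contains $h$. Its cut $g$ does not separate $a$ from $b$. It suffices to show that $c$ lies on the same side as they do.

Suppose first that $g$ is vertical. If $a$ and $b$ lie to the right of $g$, then so does the whole right cone of $a$, which contains $c$. If they lie to the left, we use the left cone of $b$.

Now suppose that $g$ is horizontal. Let $s'$ and $\mu'$ be the size and the central ordinate of $h'$. The highest point $z$ of $h'$ lies below $f$, and $|x(z)-x(v)|=|x(z)-x(c)|\le s'$. Hence

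$$\mu'+s'/2=y(z)<y(v)+s'/10 .$$

By (2) we have $y(a)\ge y(v)-s'/10$. Also

$$y(c)=y(v)-2\rho(B)\ge y(v)-|ac|/400\ge y(v)-s'/10 .$$

Both ordinates therefore exceed $\mu'+3s'/10$. By (Z1), both $a$ and $c$ lie above $g$. □

We turn to the diameters. For $t>0$ let $P(t)$ be the partition of $X$ into the maximal clusters of size at most $t$.

LEMMA 3. *Let $\emptyset\ne S\subseteq X$ have diameter $d\le t/6$. Then $S$ meets*

*(a) at most four members of $P(t)$;*

*(b) at most two, if $\mathrm{gap}_X(S)>800\,d$;*

*(c) only one, if $\mathrm{gap}_X(S)>800\Lambda\,d$.*

Proof. Call a cut *large* if its cluster has size greater than $t$. The partition $P(t)$ results from performing all large cuts. We say that the cut of $h$ *splits* $S$ if both sons of $h$ meet $S$. A cluster with a large cut is never contained in $S$, because $d<t$.

(a) We claim that two large cuts of the same orientation, belonging to nested clusters, cannot both split $S$. Suppose that they do. Assume that both are horizontal, that $f$ is the earlier one, and that the later one $g$ belongs to a cluster $h$ below $f$. Let $s>t$ and $\mu$ be the size and the central ordinate of $h$.

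Choose $w'\in S$ above $f$ and $w\in S\cap h$ below $g$. The highest point $z$ of $h$ lies below $f$, and $|x(z)-x(w')|\le s+d$. Using (Z1) for $g$, we get

$$\mu+\frac s2=y(z)<y(w')+\frac{s+d}{10}\le y(w)+d+\frac{s+d}{10}<\mu+\frac s5+d+\frac{s+d}{10}.$$

This gives $s<5.5\,d<t$, a contradiction. So on each branch of the hierarchy at most two large cuts split $S$, and (a) follows.

(b) Let $f$ be the first large cut which splits $S$, if there is one. Assume that it is vertical, with equation $x=f(y)$. By the claim, no later large vertical cut splits $S$. Consider a later large horizontal cut of a cluster $h$ which meets $S$, say with $h$ to the left of $f$. Put $B=S\cap h$, and choose $w'\in S$ to the right of $f$.

Suppose that a point $u\in h-B$ lies in the right cone of some $w\in B$. Then $\Delta=x(u)-x(w)\ge|uw|/2>400\,d$, and

$$x(u)-f(y(u))\ge x(w')-f(y(w'))+(\Delta-d)-\frac{\Delta/2+d}{10}>0 .$$

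This is impossible, since $h$ lies to the left of $f$. Hence $B$ is marginal in $h$. As $\mathrm{gap}_h(B)>800\,d$, it is guarded. By (Z2) the cut of $h$ does not split $S$. Thus $f$ is the only large cut that does.

(c) The set $S$ is guarded in every cluster which properly contains it. By (Z2), no large cut splits it. □

LEMMA 4. *There is an absolute constant $C$ with the following property. If $X$ has a partition into $k$ parts of diameter at most $r$, where $r>0$, then $P(C\Lambda r)$ has at most $k$ members.*

Proof. Put

$$\lambda_0=800\Lambda r,\qquad\lambda_1=2400\lambda_0,\qquad\lambda_2=2400\lambda_1,\qquad t=60\lambda_2 .$$

Let $G_j$ be the graph on the $k$ parts in which two parts are adjacent if their distance is at most $\lambda_j$. We divide the parts into groups, so that the union of a group of $i$ parts meets at most $i$ members of $P(t)$. This proves the lemma. Each component of $G_2$ is treated separately.

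Suppose that the component has at least four vertices. Choose in it a maximal family of disjoint connected sets of four vertices. The remaining vertices induce connected pieces with at most three vertices each. Attach each piece to an adjacent set of the family. Any two parts in a resulting group are joined by a path of at most nine edges. So the union of the group has diameter at most $10r+9\lambda_2\le t/6$, and Lemma 3(a) applies.

Suppose that the component has at most three vertices. If it contains no edge of $G_0$, each of its parts forms a group to which Lemma 3(c) applies.

Otherwise it consists of at most two components of $G_0$. Then, for $j=0$ or $j=1$, it has the same components in $G_j$ as in $G_{j+1}$. Take these as groups. The union of each group has diameter at most $3r+2\lambda_j\le3\lambda_j$, and its gap exceeds $\lambda_{j+1}=800\cdot3\lambda_j$. Lemma 3(c) applies to a group of one part, and Lemma 3(b) to a group of two or three parts. □

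THEOREM 1. *Every finite planar set $X$ with $n\ge2$ points has a binary hierarchy $H$ such that*

*(i) $H$ is connected admissible, for every choice of the minimum spanning trees;*

*(ii) $H$ has ratio $O(\Lambda)$, and hence ratio $O(1+\log\Phi)$;*

*(iii) every nonempty set $S$ with $\mathrm{gap}_X(S)>800\Lambda\,\mathrm{diam}(S)$ is a cluster of $H$;*

*(iv) the sum of the diameters of all clusters of $H$ is at most 60 times the minimum over all binary hierarchies on $X$.*

*It can be computed in $O(n^3)$ time on a real RAM.*

Proof. We take the zigzag hierarchy.

(i) Two disjoint clusters lie on opposite sides of the cut of the smallest cluster containing both. By Lemma 2, so do their minimum spanning trees.

(ii) Split the clusters in order of nonincreasing size, with fathers before sons. Then every $P(t)$ is a level. By Lemma 4, the level $H_k$ refines $P(C\Lambda\,\mathrm{opt}_k)$. Hence $\mathrm{diam}(H_k)\le\sqrt2\,C\Lambda\,\mathrm{opt}_k$.

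(iii) We may assume that $d=\mathrm{diam}(S)>0$. By Lemma 3(c), the set $S$ lies in one member of $P(6d)$. This member has diameter at most $6\sqrt2\,d<\mathrm{gap}_X(S)$, so it equals $S$.

(iv) Let $\kappa(r)$ be the least number of parts in a partition of $X$ of diameter at most $r$. Every binary hierarchy has at least $\kappa(r)-1$ clusters of diameter greater than $r$. So its sum of diameters is at least

$$I=\int_0^\infty(\kappa(r)-1)\,dr .$$

If $\kappa(t/6)=1$, then $P(t)=\{X\}$. Otherwise Lemma 3(a) gives $|P(t)|\le4\kappa(t/6)$. In both cases $|P(t)|-1\le7(\kappa(t/6)-1)$. Therefore

$$\sum_{h\in H}\mathrm{diam}(h)\le\sqrt2\int_0^\infty(|P(t)|-1)\,dt\le42\sqrt2\,I\le60\,I .$$

Finally, we estimate the time. The number $\Lambda$ is found greedily from the sorted distances. The guarded sets of a cluster $h$ are among its $O(n)$ single linkage clusters, whose diameters and gaps take $O(n^2)$ time to compute.

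For each point of $h$, record the distance to the farthest point of $h$ in each of its two cones. A set $B$ with $\mathrm{diam}(B)<\mathrm{gap}_h(B)$ is inner exactly when both distances exceed $\mathrm{diam}(B)$ for some point of $B$. Each of the $O(n)$ pieces of the cut is then found by one scan of the sorted gates from right to left. So each of the $n-1$ cuts takes $O(n^2)$ time. □

Part (iv) concerns the problem **HIC** of [12] with the 'max' weight. A constant factor for such sums is already attainable with straight cuts, cf. Eppstein [7] for sums of perimeters. The point of (iv) is that it holds together with (ii) and (iii).

## IV. Tree hierarchies and convex admissible hierarchies

We first determine the price of deleting edges from $\mathrm{mst}(X)$. The last step of the upper bound is the doubling and nesting method of Lin et al. [14].

THEOREM 2. *Every planar set of $n$ points has a tree hierarchy of ratio $O(n^{1/3})$. For every $n$ there is a set of $n$ points, of polynomial spread, on which every tree hierarchy has ratio $\Omega(n^{1/3})$.*

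Proof. For the lower bound let $m=\lfloor n^{1/3}\rfloor\ge2$. Take the first $n$ points, row by row, of

$$\{0,\dots,m^2-1\}\times\{0,2,4,\dots\}.$$

There are at least $m$ full rows and at most $m+7$ rows in all. Every minimum spanning tree contains all unit edges. The level $H_m$ arises by deleting $m-1$ edges, so some full row stays intact, and $\mathrm{diam}(H_m)\ge m^2-1$. A partition into $m$ vertical strips shows that $\mathrm{opt}_m=O(m)$.

For the upper bound let $d_k$ be the least diameter of a partition of $\mathrm{mst}(X)$ into at most $k$ subtrees. Diameters are still Euclidean. We first show that $d_k=O(n^{1/3}r)$, where $r=\mathrm{opt}_k$.

Delete all tree edges longer than $r$. Points at distance at most $r$ remain connected. Hence each resulting subtree $T$ is a union of parts of an optimal partition, say of $k'$ parts with $n'$ points in all. Its diameter is at most $2k'r$.

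Any $j$ points in a square of side $r$ have a spanning tree of length $O(r\sqrt j)$ [8]. Since $T$ is a minimum spanning tree of its vertices, the Cauchy–Schwarz inequality shows that its length is $W=O(r\sqrt{k'n'})$.

Root $T$, and repeatedly detach the subtree of a lowest vertex whose remaining subtree has height greater than $W/k'$. Here height is measured by edge lengths. Fewer than $k'$ subtrees are detached, so we obtain at most $k'$ pieces, each of height at most $W/k'+r$. Their diameters are

$$O\big(r\min\{k',\sqrt{n'/k'}\}\big)=O(rn^{1/3}).$$

It remains to nest these partitions. Root $\mathrm{mst}(X)$. For an integer $j$, let $O_j$ be a partition into as few subtrees of diameter at most $2^j$ as possible. We construct partitions $Q_j$ into subtrees, starting with singletons for a sufficiently small $j$.

To obtain $Q_j$, mark the parts of $Q_{j-1}$ which contain the top vertex of a part of $O_j$. Merge each unmarked part with its nearest marked ancestor. Then $|Q_j|\le|O_j|$.

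The path from a point of an unmarked part up to the marked part does not leave its part of $O_j$. So the point is within distance $2^j$ of the marked part. By induction,

$$\mathrm{diam}(Q_j)\le\mathrm{diam}(Q_{j-1})+2^{j+1}\le2^{j+2}.$$

Deleting edges one at a time gives a tree hierarchy with all $Q_j$ among its levels. If $d_k\le2^j<2d_k$, then $H_k$ refines $Q_j$. Hence $\mathrm{diam}(H_k)<8d_k$. □

For convex admissibility we place tiny triangles so that every long straight cut hits one of them. They are chosen by the usual random argument for $\varepsilon$-nets, cf. [11].

THEOREM 3. *For infinitely many $n$ there is a planar set of $n$ points, of polynomial spread, on which every convex admissible binary hierarchy has ratio $\Omega(n^{1/3}/\log^{2/3}n)$.*

Proof. Let $q$ be a large integer. Put $\lambda=\lceil C_1q\ln q\rceil$, where $C_1$ is a large constant, and let $R=[0,4q\lambda]\times[0,2\lambda]$.

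Consider the triangular lattice with unit side. For each lattice point within distance 1 of $R$, choose independently a uniformly random *centre* in the disc of radius $0.45$ around it. There are $M=\Theta(q\lambda^2)$ centres, and their mutual distances are at least $0.1$. We claim that with positive probability

$$\text{every segment of length $\lambda$ in $R$ passes at distance less than $1/q$ from a centre.}\tag{3}$$

Round the endpoints of such segments to a square grid of mesh $1/(10q)$. This leaves $q^{O(1)}$ segments. Let $e$ be one of them, and take $\lfloor\lambda/4\rfloor$ points on $e$, spaced 3 apart and at distance at least 2 from its ends.

The lattice triangle containing such a point has altitude $\sqrt3/2$, so one of its vertices is within $\sqrt3/4$ of the line of $e$. The disc around this vertex cuts from $e$ a chord of length greater than $0.24$. Hence the centre chosen in this disc is within $1/(2q)$ of $e$ with probability $\Omega(1/q)$.

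These vertices are distinct. So no centre is within $1/(2q)$ of $e$ with probability at most $\exp(-\Omega(\lambda/q))$. For large $C_1$ the union bound proves (3).

Fix centres satisfying (3). Replace each by the three vertices of an equilateral triangle of inradius $1/q$ around it. This is the set $X$. It has polynomial spread and $n=3M=\Theta(q^3\log^2q)$ points. It suffices to show that a convex admissible binary hierarchy $H$ has ratio $\Omega(q)$.

We have $\mathrm{opt}_M<4/q$, while distinct triples are at distance at least $1/20$. If $H_M$ is not the partition into triples, one of its clusters meets two triples, and the ratio is at least $q/80$. So we may assume that no triple is divided in the levels up to $H_M$.

For $0\le j\le q$ put

$$R_j=[\,j(\lambda+1),\ 4q\lambda-j(\lambda+1)\,]\times[\,j,\ 2\lambda-j\,].$$

We prove by induction that some cluster of $H_{j+1}$ contains $X\cap R_j$. This is clear for $j=0$. Let $j<q$, and suppose that the cluster containing $X\cap R_j$ is the next one to be split, since otherwise there is nothing to prove. Its sons are strictly separated by a line $L$.

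Let $R'$ be $R_j$ shrunk by 1 on all sides. Both sides of $R'$ have length at least $\lambda$. If $L\cap R'$ had length at least $\lambda$, then by (3) the line $L$ would divide a triple lying in $R_j$. So $L\cap R'$ is empty or shorter than $\lambda$. In the latter case it has an endpoint on a vertical side of $R'$. In both cases $L$ misses $R_{j+1}$, and one son contains $X\cap R_{j+1}$.

The rectangle $R_q$ has width at least $q\lambda$ and height at least $\lambda$. Thus $\mathrm{diam}(H_{q+1})=\Omega(q\lambda)$. Vertical strips give $\mathrm{opt}_{q+1}=O(\lambda)$, and the ratio is $\Omega(q)$. □

## V. Concluding remarks

We have not determined the exact price of connected admissibility. We know no unbounded lower bound, and a constant ratio may be attainable. Theorem 1 also depends on $\Lambda$, which can be of order $n$ when the spread is exponential. We do not prove a bound polylogarithmic in $n$ for such sets.

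The parameter $\Lambda$ is needed only in Lemma 1. A spiral of blocks around $p$ can turn the segment by a small angle at every scale, and these angles add up. To remove $\Lambda$, one would have to steer the cut away from the centres of such spirals.

Our constants are large, and no attempt was made to reduce them. We do not claim that the exponent in Theorem 3 is best possible. It would also be interesting to construct the zigzag hierarchy in near-linear time, and to make it feasible for the midrange weight in the sense of [12].
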